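# SHORT PROOFS FOR THE FRACTIONAL OPTIMIZATION APPROACH TO BEST SUBSET SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the approach of Gómez and Prokopyev to best subset selection with information criteria. They showed that their formulation has a stronger relaxation than an earlier conic formulation, and that Newton's method solves a problem with $p$ regressors in at most $p+1$ iterations. We prove both results in a few lines. The first holds because a minimum is at most an average. The second holds because the Newton parameter descends through a fixed list of $p+1$ numbers. The proofs need no convex hull theorem and no comparison of successive subproblems. We also determine when the two relaxations differ, and show that the iteration bound is attained.

## 1. Introduction

Let $X\in\mathbb R^{n\times p}$ be a design matrix with $n>p\ge1$, let $y\in\mathbb R^n$ be a response vector, and write $r(\beta)=\|y-X\beta\|_2^2$ for the residual error of the coefficients $\beta\in\mathbb R^p$. Best subset selection asks for a model with a small residual and few regressors. Given bounds $\ell\le u$ in $\mathbb R^p$, the candidate models form the set

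$$D=\{(\beta,z)\in\mathbb R^p\times\{0,1\}^p:\ \ell\circ z\le\beta\le u\circ z\},$$

where $\circ$ is the entrywise product. We call $1'z$ the *size* of the model $(\beta,z)$.

**Criteria.** For a model of size $k$, the mean squared error (MSE) is $r(\beta)/(n-k)$. The usual information criteria add a penalty to $n\ln(r(\beta)/n)$. This penalty is $2k$ for AIC, $k\ln n$ for BIC, $2k\ln\ln n$ for HQIC, and $2kn/(n-1-k)$ for AICc.

Cozad et al. (2014) optimize such criteria by solving a mixed-integer problem for each size. Miyashiro and Takano (2015) use a single mixed-integer second-order conic optimization (MISOCO) problem. Gómez and Prokopyev (2021), henceforth GP, give a fractional formulation with polymatroid inequalities. They solve it by Newton's method, through a sequence of mixed-integer quadratic optimization (MIQO) problems.

GP prove two main guarantees. The first is that their relaxation is stronger than the MISOCO relaxation. Their proof solves an auxiliary linear program by shifting weights, and then invokes the convex hull theorem of Lovász (1983). The later and more general convexification of Kılınç-Karzan et al. (2020) also relies on that theorem when applied to this problem.

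The second guarantee is that $p+1$ exact Newton iterations suffice. Following Radzik (1998), GP show that the denominators of successive solutions are monotone, and then analyze ties. Frank and Murota (2018, Section 7.3) likewise use decreasing denominators for ratios of set functions. A cruder standard argument counts all feasible values of the ratio, e.g., see Konrad and Kuschnig (2026, Theorem 1). With one value for each subset of regressors, it gives a bound of order $2^p$ here.

**Contributions and outline.** We give self-contained proofs of Propositions 1–3 and Corollary 1 of GP, which together make up these guarantees. We keep the numbering of their June 2019 manuscript. The simplification comes from two observations.

- The MISOCO bound on the denominator is the *average* of the polymatroid bounds. This removes the need for Lovász's theorem.
- Only $p+1$ values of the ratio can result from a Newton step. The crude counting argument therefore gives the sharp bound, and the analysis of denominators can be dropped.

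Section 2 compares the formulations, and Section 3 analyzes Newton's method. Section 4, which is not needed for these proofs, shows that the iteration bound is attained. Section 5 concludes.

## 2. Formulations

We recall the fractional model in Section 2.1 and the formulation of GP in Section 2.2. The comparison of relaxations is in Section 2.3.

### 2.1. Fractional formulations

Let $g:\{0,\dots,p\}\to(0,\infty)$ be non-increasing and convex. Convexity means that the increments $\pi_i=g(i)-g(i-1)$ satisfy $\pi_1\le\dots\le\pi_p$. The problem studied by GP is

$$t^*=\min_{(\beta,z)\in D}h(\beta,z),\qquad\text{where } h(\beta,z)=\frac{r(\beta)}{g(1'z)}.\tag{1}$$

The MSE corresponds to $g(k)=n-k$. Dividing an information criterion by $n$ and exponentiating gives $g(k)=e^{-\alpha k}$ with $\alpha>0$ for AIC, BIC and HQIC (the last for $n\ge3$). For AICc, with $p\le n-2$, it gives $g(k)=e^{-2k/(n-1-k)}$. This function is convex, since $g''(k)=4(n-1)k\,g(k)/(n-1-k)^4\ge0$.

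### 2.2. Convexification

For a permutation $\sigma$ of $\{1,\dots,p\}$, define

$$L_\sigma(z)=g(0)+\sum_{i=1}^p\pi_i z_{\sigma(i)}.$$

The formulation of GP is

$$\min\left\{\frac{r(\beta)}{s}:\ (\beta,z)\in D,\ \ 0\le s\le L_\sigma(z)\text{ for all }\sigma\right\}.\tag{2}$$

As usual, $r/s$ means $\inf\{t\ge0:r\le ts\}$, which covers the case $s=0$. The constraints $s\le L_\sigma(z)$ are the extended polymatroid inequalities (Edmonds 1970, Atamtürk and Narayanan 2008).

To see that (2) models (1), let $z$ be binary with $k$ ones. Then $L_\sigma(z)-g(0)$ is a sum of $k$ increments, and it is smallest when these are $\pi_1,\dots,\pi_k$. Hence

$$\min_\sigma L_\sigma(z)=g(1'z)\qquad\text{for all }z\in\{0,1\}^p.\tag{3}$$

### 2.3. Comparison with existing results

The formulation of Miyashiro and Takano (2015) has an additional binary variable $w_i$ for each size $i$:

$$\min\ t\quad\text{s.t.}\quad r(\beta)\le ts,\quad(\beta,z)\in D,\quad s,t\ge0,\quad w\in\{0,1\}^{p+1},\tag{4a}$$

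$$s\le\sum_{i=0}^p g(i)w_i,\qquad\sum_{i=0}^p i\,w_i=1'z,\qquad\sum_{i=0}^p w_i=1.\tag{4b}$$

The convex relaxations of (2) and (4) replace $\{0,1\}$ by $[0,1]$. Let $\bar D$ be the corresponding relaxation of $D$, and let

$$c(x)=g(0)+\frac{g(p)-g(0)}{p}\,x$$

be the chord of $g$.

**Proposition 1.** *Eliminating $w$ and $t$ from the convex relaxation of (4) yields*

$$\min\left\{\frac{r(\beta)}{s}:\ (\beta,z)\in\bar D,\ \ 0\le s\le c(1'z)\right\}.\tag{5}$$

*Proof.* The convex function $g$ lies below its chord $c$, and $c$ is affine. Thus (4b) and $w\ge0$ imply

$$s\le\sum_i g(i)w_i\le\sum_i c(i)w_i=c(1'z).$$

Conversely, if $s\le c(1'z)$, then (4b) holds with $w_p=1'z/p$, $w_0=1-w_p$ and all other $w_i=0$. Minimizing over $t$ gives the objective $r(\beta)/s$. $\square$

**Corollary 1.** *The feasible region of the convex relaxation of (2) is contained in that of (5). Thus (2) is at least as strong as (4).*

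*Proof.* The average of $z_{\sigma(i)}$ over all permutations is $1'z/p$, and $\sum_i\pi_i=g(p)-g(0)$. Therefore

$$\min_\sigma L_\sigma(z)\ \le\ \frac1{p!}\sum_\sigma L_\sigma(z)\ =\ c(1'z).\qquad\square\tag{6}$$

This containment is what GP prove in their Corollary 1. The averaging argument also tells us when it is strict.

*Remark 1 (Strictness).* Equality holds in (6) exactly when all the values $L_\sigma(z)$ agree. Swapping $\sigma(i)$ and $\sigma(j)$ changes $L_\sigma(z)$ by $(\pi_i-\pi_j)(z_{\sigma(j)}-z_{\sigma(i)})$. So the values agree if and only if $g$ is affine or $z_1=\dots=z_p$. The two regions therefore coincide for affine $g$, as with the MSE. For every other $g$ the containment is strict: take $z$ with unequal coordinates, $\beta=\ell\circ z$ and $s=c(1'z)$.

Both devices used above are classical. The chord estimate is the Edmundson–Madansky inequality (Madansky 1959). Averaging increments over all orders is the construction of the Shapley value, e.g., see Shapley (1971).

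## 3. Parametric MIQO approaches

For $t\ge0$, consider the subproblem

$$d(t)=\min_{(\beta,z)\in D}\ r(\beta)-t\,g(1'z).\tag{7}$$

By (3), this is the MIQO problem of minimizing $r(\beta)-ts$ under the constraints of (2). GP use it in the following version of the method of Dinkelbach (1967).

> **Algorithm 1.** Newton's method for (1), with precision $\epsilon\ge0$.
>
> 1. Choose any incumbent $(\bar\beta,\bar z)\in D$.
> 2. Set $t\leftarrow h(\bar\beta,\bar z)$ and $\xi\leftarrow\epsilon\,t\,g(p)$.
> 3. Call a solver on (7). It either returns $(\beta,z)\in D$ with $r(\beta)-t\,g(1'z)<-\xi$, or certifies that $d(t)\ge-\xi$.
> 4. In the first case, make $(\beta,z)$ the incumbent and go to line 2. In the second case, return the incumbent.

An *iteration* is a call to the solver, and an *update* is an iteration that replaces the incumbent. A time limit may also interrupt the algorithm. The relative gap of an incumbent with value $t$ is $\mathrm{gap}=(t-t^*)/t$, taken to be $0$ if $t=0$.

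**Proposition 2.** *If Algorithm 1 stops without reaching a time limit, then it returns a feasible solution with $\mathrm{gap}\le\epsilon$.*

*Proof.* By the final certificate and $g(p)\le g(1'z)$, every $(\beta,z)\in D$ satisfies

$$r(\beta)\ \ge\ t\,g(1'z)-\epsilon\,t\,g(p)\ \ge\ (1-\epsilon)\,t\,g(1'z).$$

Hence $t^*\ge(1-\epsilon)t$. $\square$

This is the estimate of GP in condensed form. The tolerance $\xi=\epsilon tg(p)$ is the one used in their proof. Their listing of the algorithm has $\xi=\epsilon g(p)$, for which the same argument gives the absolute bound $t-t^*\le\epsilon$.

We now turn to the iteration bound. For $k=0,\dots,p$, let

$$R_k=\min\{r(\beta):(\beta,z)\in D,\ 1'z=k\},\qquad m_k=R_k/g(k).$$

The minima exist by compactness, and $t^*=\min_k m_k$. Let $N\le p+1$ be the number of indices $k$ for which $m_k$ is smaller than the initial value of $t$.

**Proposition 3.** *If the subproblems (7) are solved to optimality, then Algorithm 1 makes at most $N$ updates. After at most $N\le p+1$ iterations, the incumbent has $\mathrm{gap}\le\epsilon$. In particular, it is optimal when $\epsilon=0$.*

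*Proof.* Suppose that an update returns a model $(\beta,z)$ of size $k$. The term $t\,g(1'z)$ in (7) is the same for all models of that size, so $r(\beta)=R_k$. The new value of $t$ is therefore $m_k$, and it is smaller than the old one because $R_k-t\,g(k)<0$.

Thus $t$ strictly descends through the list $m_0,\dots,m_p$, which allows at most $N$ updates. After $N$ updates no entry is smaller than $t$, so $t=t^*$. If the algorithm stops sooner, Proposition 2 applies. $\square$

*Remark 2 (The final certificate).* Like the statement of GP, Proposition 3 counts the iterations needed to find the solution. One more iteration certifies it. For the starting point $\bar\beta=\bar z=0$ that they suggest, the initial value is $m_0$. Then $N\le p$, and $p+1$ iterations suffice including the certificate.

*Remark 3 (Weaker solvers).* The proof uses only that each improving model is the best of its own size. It need not minimize (7). For such a solver the denominators need not be monotone: if $m_0>m_2>m_1$ and $\epsilon=0$, it may visit the sizes $0,2,1$ in that order. The count of updates also holds for any positive $g$, and under side constraints for which the minima are attained.

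The proof also explains how Newton's method relates to enumeration by size. Enumeration computes every $m_k$, while Newton's method computes only a decreasing selection of them.

## 4. Worst-case instances

We now show that the bound $p+1$ is attained whenever $g$ is strictly decreasing. This covers all the criteria of Section 1.

**Instances.** Let $\delta_i=-\pi_i$ for $i\le p$, so that $\delta_1\ge\dots\ge\delta_p>0$, and let $\delta_{p+1}=g(p)$. Fix $\lambda>g(0)/\delta_p>1$ and put $b_i=\lambda^{p+1-i}$ for $1\le i\le p+1$.

Let $X$ consist of the first $p$ columns of the $n\times n$ identity matrix. Set $y_i=\sqrt{\delta_ib_i}$ for $i\le p+1$, and $y_i=0$ otherwise. Take $u_i=-\ell_i=M$, and start from $\bar z=1$, $\bar\beta=\ell$. Here $M\ge y_1$ is chosen so large that $h(\bar\beta,\bar z)>b_1$.

**Proposition 4.** *On these instances, Algorithm 1 with $\epsilon=0$ and exact subproblem solutions first reaches an optimal solution in iteration $p+1$.*

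*Proof.* Since $y_1\ge\dots\ge y_p$, the first $k$ regressors give a best model of size $k$. With all sums ending at $i=p+1$, we obtain

$$R_k=\sum_{i>k}\delta_ib_i,\qquad g(k)=\sum_{i>k}\delta_i,\qquad R_k-t\,g(k)=\sum_{i>k}\delta_i(b_i-t).$$

Hence the unique optimal size in (7) is $0$ if $t>b_1$, and is $k$ if $b_{k+1}<t<b_k$. In both cases $d(t)<0$.

For $1\le k\le p$, the number $m_{k-1}$ is an average of $b_k,\dots,b_{p+1}$ with positive weights. The weight of $b_k$ is $\delta_k/g(k-1)\ge\delta_p/g(0)>1/\lambda$. It follows that $b_{k+1}<m_{k-1}<b_k$. The algorithm therefore visits the sizes $0,1,\dots,p$ in order, with a strict improvement each time. $\square$

## 5. Conclusion

The formulation guarantee of GP follows from a chord estimate and an average over permutations. Their iteration bound follows from the fact that each Newton step returns the best model of some size. These arguments also show that the feasible regions of the two relaxations differ exactly when $g$ is not affine, and that a good starting model lowers the iteration bound. For arbitrary starting models, the bound $p+1$ cannot be improved for any of the five criteria.
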